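# A Dichotomy for the Path Graphs of Minor-Closed Classes of Matroids over a Finite Field, with Application to the Inverse Matroid Problem

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A base of a matroid of rank $n$ on $m$ elements defines a bipartite *path graph*, whose arcs are the optimality conditions of the base. There can be $n(m-n)$ such arcs. Ahuja and Orlin showed that for a spanning tree they can be replaced by a network with $O(m\log n)$ arcs. We determine which minor-closed classes of matroids representable over a fixed finite field admit such networks. If the class omits some matroid representable over the prime subfield, then $O(m\log n)$ arcs always suffice. Otherwise, $\Omega(nm/\log m)$ arcs are needed in the worst case, for all $m\ge 2n$. For a fixed class of the first kind, the network can be built from a representation in polynomial time, and it turns the inverse matroid problem into a minimum cost flow problem with $O(m\log n)$ arcs. It also follows that such a class has only $2^{O(m\log^2 m)}$ members on $m$ elements, and that a simplex tableau of an integer matrix with bounded subdeterminants can be applied to a vector with $O(m\log n)$ operations after preprocessing. The proof does not use the matroid minors structure theorem.

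## 1. INTRODUCTION

This paper asks when the optimality conditions of a matroid base can be written down compactly. Let $F$ be a fixed finite field of order $q$ and characteristic $p$. Let $M$ be an $F$-representable matroid of rank $n$ on a set $E$ of $m$ elements. In asymptotic bounds we assume $n\ge2$. For a base $B$, put $\bar B=E\setminus B$ and represent $M$ by a matrix $[I\mid A]$. We call $A$ a *tableau*. Its rows are indexed by $B$ and its columns by $\bar B$. Our matroid notation follows Oxley [2011]. We begin with four definitions.

**Path Graph.** The path graph of $B$ has an arc $(i,j)$ for each $i\in B$ and $j\in\bar B$ with $A_{ij}\ne0$. Equivalently, $i$ lies on the fundamental circuit of $j$. When $B$ is a spanning tree, this is the path graph of Ahuja and Orlin [1998].

**Network for a Matrix.** A network for a 0-1 matrix $Z$ is an acyclic directed graph in which each row is a node with no entering arc, each column is a node with no leaving arc, and row $i$ has a directed path to column $j$ if and only if $Z_{ij}=1$. Other nodes are allowed. The network is *exact* if these paths are unique. A network for a path graph is a network for the support of $A$.

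**Inverse Matroid Problem.** Given a base $B$, costs $c$ and weights $w\ge0$, find costs $d$ for which $B$ is a minimum cost base and $\sum_e w_e|d_e-c_e|$ is as small as possible.

**Proper Class.** A minor-closed class of $F$-representable matroids is proper if it omits at least one $GF(p)$-representable matroid. The graphic, cographic and regular matroids are examples, and so are the binary matroids with any fixed binary minor excluded.

Ahuja and Orlin [1998] used heavy paths to give the path graph of a spanning tree a network with $O(m\log n)$ arcs. This was the key step in their algorithm for the inverse spanning tree problem. For trees, path compression (Tarjan [1979]) even reduces the logarithm to an inverse Ackermann function. Hochbaum [2003] treats other objectives. Dell'Amico, Maffioli and Malucelli [2003] and Bérczi, Mendoza-Cadena and Soto [2025] study inverse problems on general matroids. In a general matroid there is no tree to decompose, and every bipartite graph is a path graph.

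We prove that the $O(m\log n)$ bound holds in every proper class, with a constant that depends on the class. In every other minor-closed class of $F$-representable matroids, networks can save only a logarithmic factor in the worst case (Theorem 3).

The closest earlier work we know is the following. Davies, Hatzel, Knauer, McCarty and Ueckerdt [2025] read density bounds for matroids as bounds on shatter functions, and applied Haussler's packing lemma to them. Combined with the orderings of Chazelle and Welzl [1989], that idea gives networks with $O(n\sqrt m+m)$ arcs in a proper class, which is $O(n^{3/2})$ when $m=2n$. Anand, van den Brand and McCarty [2025] use bounds of this type for matrix-vector multiplication. For regular matroids, the decomposition of Seymour [1980] is available. For general proper classes, Geelen, Gerards and Whittle [2013, 2015] have announced a structure theory from which a near-linear bound might be derived. To our knowledge its full proof has not appeared. That theory suggested to us that complete graphs and their duals should lie on opposite sides of small separations. We prove directly the form of this statement that we need.

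Our result concerns the size of the formulation. The constants are very large, and the degree of the polynomial construction time depends on the class. The computational gain therefore arises when one base is used with many cost or weight vectors.

## 2. APPLICATION TO THE INVERSE MATROID PROBLEM

A base $B$ has minimum cost under $d$ if and only if

$$d_i\le d_j\quad\text{for every arc }(i,j)\text{ of the path graph.}\tag{1}$$

Given a network for the path graph, introduce a variable $d_v$ for each of its additional nodes, and consider the problem

$$\text{Minimize }\sum_{e\in E}w_e|d_e-c_e|\tag{2a}$$

subject to

$$d_u\le d_v\quad\text{for every arc }(u,v)\text{ of the network.}\tag{2b}$$

Following paths shows that (2b) implies (1). Conversely, suppose that (1) holds. For an additional node $v$, let $d_v$ be the largest $d_i$ over the rows $i$ that reach $v$, or $\min_{e\in E}d_e$ if no row does. Then (2b) holds. Thus (2) is a formulation of the inverse matroid problem.

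The dual of (2) is a minimum cost circulation problem. The network arcs have zero cost and infinite capacity. There is one more node $s$, with an arc $(s,i)$ of cost $-c_i$ and capacity $w_i$ for each $i\in B$, and an arc $(j,s)$ of cost $c_j$ and capacity $w_j$ for each $j\in\bar B$. For unit weights this is the node weighted matching problem on the path graph, as in Ahuja and Orlin [1998]. Optimal node potentials give $d$.

On a network with $a$ arcs and polynomially bounded integer data, an optimal flow and optimal potentials can be found in $a^{1+o(1)}$ time (Chen et al. [2022], van den Brand et al. [2023]). It remains to make $a$ small.

## 3. A NETWORK FOR THIN MATRICES

We call a matrix *$\gamma$-thin* if its restriction to any $d\ge1$ columns has at most $\gamma d$ distinct rows. The path graph of a spanning tree has a 4-thin matrix, because $d$ paths divide the tree arcs into at most $4d$ classes. This section shows, by known techniques, that thinness alone gives a small network. We use the linear case of the packing lemma of Haussler [1995]; see also Mustafa [2016].

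**Property 1.** *For every $\gamma$ there is a $\gamma'$ with the following property. In a $\gamma$-thin 0-1 matrix with at most $\ell$ columns, any $s\ge2$ rows include two at Hamming distance at most $\gamma'\ell/s$.*

Let $Z$ be a $\gamma$-thin 0-1 matrix with at most $\ell\ge2$ rows and at most $\ell$ columns. Repeatedly take the two closest remaining rows, join them, and discard one. By Property 1 the joins form a spanning tree on the rows of total length $O(\ell\log\ell)$. List the rows in depth-first order. The distances between consecutive rows add up to at most twice the length of the tree. Hence the ones in the columns of $Z$ form $O(\ell\log\ell)$ maximal intervals in total.

Now halve the list of rows recursively. In each block, create a node for every suffix of the left half and every prefix of the right half. Each such node receives one arc from the next shorter suffix or prefix, if there is one, and one arc from the row that it adds. This takes $O(\ell\log\ell)$ arcs.

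An interval of two or more rows is the disjoint union of one suffix and one prefix in the smallest block containing it. So at most two arcs connect any interval to its column, and all the resulting paths are unique. Reversing the arcs handles the transpose. We have shown the following.

**Theorem 1.** *Fix $\gamma$, and let $Z$ be a 0-1 matrix with at most $\ell\ge2$ rows and at most $\ell$ columns. If $Z$ or $Z^T$ is $\gamma$-thin, then an exact network for $Z$ with $O(\ell\log\ell)$ arcs can be built in polynomial time.*

We need not know which of the two matrices is thin, since we can build both networks and keep the smaller.

## 4. AN $O(m\log n)$ NETWORK FOR PROPER CLASSES

Theorem 1 does not cover even the regular matroids. The direct sum of a large complete graph and its dual has a tableau that is thin in neither direction. We will show that in a proper class the two ways of failing to be thin are always kept apart by a separation of bounded order. We then partition the elements so that only one kind of failure can occur across the parts.

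Fix a proper class $\mathcal M$. We may assume that it is closed under duality. Indeed, if a $GF(p)$-representable matroid $N$ is not in $\mathcal M$, then $N\oplus N^*$ lies neither in $\mathcal M$ nor in its dual class.

### Notation and Definitions

We write $A[R,C]$ for the submatrix with rows $R$ and columns $C$. The transpose of $A$ is a tableau of $M^*$. For $S\subseteq E$, the submatrix $A[B\cap S,\bar B\cap S]$ is a tableau of the minor

$$M_B[S]=M/(B\setminus S)\setminus(\bar B\setminus S).$$

We say that $B$ *displays* this minor. Every minor has the form $(M/C)|X$ with $C$ independent. It is displayed by any base that contains $C$ and a base of the minor.

Let $r$ and $r^*$ be the rank functions of $M$ and $M^*$. The connectivity function is

$$\lambda(S)=r(S)+r^*(S)-|S|=\operatorname{rank}A[B\cap S,\bar B\setminus S]+\operatorname{rank}A[B\setminus S,\bar B\cap S].\tag{3}$$

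It also equals $r(S)+r(E\setminus S)-r(E)$. It is symmetric, submodular and invariant under duality. It does not increase when we take a minor, and it changes by at most one when an element changes sides. Symmetry and submodularity give

$$\lambda(S\setminus L)+\lambda(L\setminus S)\le\lambda(S)+\lambda(L).\tag{4}$$

For disjoint sets $X$ and $Y$, let $\kappa(X,Y)$ be the minimum of $\lambda(S)$ over $X\subseteq S\subseteq E\setminus Y$. The minimizers are closed under union and intersection. A subscript indicates the matroid when necessary.

We use three published results.

- **Linking** (Tutte [1965]). There is a minor $N$ of $M$ on $X\cup Y$ with $\lambda_N(X)=\kappa_M(X,Y)$.
- **Unique representation** (Oxley [2011], Section 6.6). Any two $F$-representations of a graphic matroid agree up to row operations and column scaling.
- **Growth rates** (Geelen and Whittle [2003]; Geelen, Kung and Whittle [2009]). For fixed $h$, a simple $F$-representable matroid of rank $d$ with no $M(K_h)$-minor has $O(d)$ elements. A simple matroid of rank $d$ in a fixed proper class has $O(d^2)$ elements.

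The growth rate bounds have the following consequences.

**Property 2.** *(a) For every $h$ there is a $D(h)$ such that any set of more than $D(h)d$ distinct vectors in $F^d$, $d\ge1$, has an $M(K_h)$-minor. (b) There is a $k\ge1$ such that no matrix over $F$ with $k$ rows and $2^k$ distinct columns represents a member of $\mathcal M$.*

We fix this $k$ and put

$$K=2^k,\qquad t=kK(k+1)^k+2(k+1)+2(K+1),\qquad\theta=3t^2.$$

We call a set $X$ *well linked* if $\min\{|X\cap S|,|X\setminus S|\}\le\lambda(S)^2$ for every $S\subseteq E$.

**Property 3.** *The ground set of a minor isomorphic to $M(K_h)$ or $M^*(K_h)$ is well linked.*

**Proof.** It suffices to consider $M(K_h)$ itself. In any partition of its arcs into two sets, one set is connected and spanning. The rank of the other then equals the value $l$ of $\lambda$, so it has at most $l(l+1)/2\le l^2$ arcs. ♦

### A Complete Bipartite Graph Joined to a Dual One

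The next lemma is the only place in the decomposition where we use that $\mathcal M$ is proper. The link between the two sides is described by a matrix. The graphic side lets us add its rows in arbitrary groups, and the cographic side lets us do the same with its columns.

**Lemma 1.** *Let the ground set of $N\in\mathcal M$ be partitioned into $X$ and $Y$, with $N|X\cong N^*|Y\cong M(K_{t,t})$. Then $\lambda_N(X)<t$.*

**Proof.** Suppose that $\lambda_N(X)\ge t$. Let $G$ and $H$ be the copies of $K_{t,t}$ with arc sets $X$ and $Y$, oriented arbitrarily. Let $\partial$ be the node-arc incidence matrix of $G$, and let $\delta$ be the transpose of that of $H$.

Let $\mathcal C\subseteq F^X\times F^Y$ be the null space of a representation of $N$. Deleting an element restricts $\mathcal C$ to the vectors that vanish there, and contracting it projects that coordinate away. Since $N/X$ is the dual of $N^*|Y$, we can scale the columns so that

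$$\{x:(x,0)\in\mathcal C\}=\ker\partial,\qquad\{y:(x,y)\in\mathcal C\text{ for some }x\}=\operatorname{im}\delta.$$

For $\pi\in F^{V(H)}$, choose $x$ with $(x,\delta\pi)\in\mathcal C$ and put $\Phi\pi=-\partial x$. This value does not depend on the choice of $x$. We obtain a $V(G)\times V(H)$ matrix $\Phi$, with zero row and column sums, such that

$$\mathcal C=\{(x,\delta\pi):\partial x+\Phi\pi=0\}.\tag{5}$$

Its rank is

$$\dim\operatorname{im}\delta-\dim\{y:(0,y)\in\mathcal C\}=r_N(Y)-r(N/X)=\lambda_N(X)\ge t.$$

Choose $k+1$ node-disjoint arcs in $G$ and $K+1$ node-disjoint arcs in $H$, and call their endpoints *seeds*. Consider any partitions $U_0,\dots,U_k$ of $V(G)$ and $W_0,\dots,W_K$ of $V(H)$ in which each class contains both endpoints of one chosen arc. The graphs are complete bipartite, so each class is connected and any two classes of the same graph are adjacent. Define

$$Q_{ab}=\sum_{u\in U_a}\ \sum_{v\in W_b}\Phi_{uv},\qquad 1\le a\le k,\quad 1\le b\le K.$$

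We claim that $Q$ represents a minor of $N$. In $X$, contract the arcs inside classes and delete the others. In $Y$, delete the arcs inside classes, keep one arc between $W_b$ and $W_0$ for each $b\ge1$, and contract the rest.

In (5), the deletions in $Y$ force $\pi$ to be constant on each $W_b$, and we may take it to be zero on $W_0$. Its other $K$ values are, up to sign, the coordinates on the kept arcs. A vector $x$ supported inside the classes with $\partial x=-\Phi\pi$ exists if and only if $\Phi\pi$ sums to zero on each $U_a$. The condition for $U_0$ follows from the others. So the null space of the minor is $\ker Q$, up to signs, and the claim follows.

We now choose the partitions so that the columns of $Q$ are distinct. After the seed rows and columns are removed, $\Phi$ has rank at least $kK(k+1)^k$. Take that many independent columns of the remaining matrix and divide them into $K(k+1)^k$ groups of size $k$. Assign each non-seed node of $G$ independently and uniformly to one of $U_0,\dots,U_k$. Let $\Psi$ be the matrix whose row $a$, for $1\le a\le k$, is the sum of the rows of $\Phi$ in $U_a$.

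Fix a group $J$, and write $\Psi_J$ for the corresponding $k\times k$ submatrix. There are non-seed rows $u_1,\dots,u_k$ for which $P=\Phi[\{u_1,\dots,u_k\},J]$ is nonsingular. Condition on the classes of all other nodes. For $\varepsilon\in\{0,1\}^k$, consider the outcome in which $u_a$ goes to $U_a$ if $\varepsilon_a=1$ and to $U_0$ otherwise. Then

$$\Psi_J=P_0+\operatorname{diag}(\varepsilon)P$$

for a fixed matrix $P_0$. The determinant is multilinear in $\varepsilon$, and the coefficient of $\varepsilon_1\cdots\varepsilon_k$ is $\det P\ne0$. It is therefore nonzero at some point of $\{0,1\}^k$. Thus $\Psi_J$ is nonsingular with probability at least $(k+1)^{-k}$.

It follows that some assignment makes $\Psi_J$ nonsingular for $K$ groups $J_1,\dots,J_K$. For $b=1,\dots,K$ in turn, let $W_b$ consist of its seeds and a subset of $J_b$. The $2^k$ subsets give $2^k$ different values for column $b$ of $Q$, so one of them differs from all earlier columns. Put the unused nodes in $W_0$. The resulting $Q$ contradicts Property 2(b). ♦

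### Handling Long Connections

In general the two sets are joined through many other elements. We must remove those elements without damaging either set. The next lemma is in the spirit of the blocking sequences of Geelen, Gerards and Kapoor [2000].

**Lemma 2.** *Let $B$ be a base of $M$, and let $\kappa_M(X,Y)\ge\tau$. Let $S\supseteq X\cup Y$ be minimal such that $N=M_B[S]$ satisfies $\kappa_N(X,Y)\ge\tau$. Then $S=X\cup Y$, or $\lambda_N(X)=\lambda_N(Y)=\tau$.*

**Proof.** Let $z\in S\setminus(X\cup Y)$. By minimality, some set $P\subseteq S\setminus\{z\}$ contains $X$, avoids $Y$, and has connectivity less than $\tau$ in $M_B[S\setminus\{z\}]$. Restoring $z$ on either side adds one row or column to one of the matrices in (3). Hence $\kappa_N(X,Y)=\tau$, and both $P$ and $P\cup\{z\}$ are minimizers. This holds for every such $z$. So the intersection of all minimizers is $X$, and their union is $S\setminus Y$. ♦

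**Lemma 3.** *Let $M\in\mathcal M$, and let $X,Y$ be disjoint sets with $M|X\cong M^*|Y\cong M(K_{t,t})$. Then $\kappa_M(X,Y)<t$.*

**Proof.** Suppose otherwise. Extend a base of $M|X$ to a base of $M\setminus Y$, and then to a base $B$ of $M$. In its tableau, the columns in $X$ vanish outside the rows in $X$, and the rows in $Y$ vanish outside the columns in $Y$. Thus the minor $N$ given by Lemma 2 with $\tau=t$ satisfies $N|X=M|X$ and $N^*|Y=M^*|Y$.

If $S=X\cup Y$, this contradicts Lemma 1. Otherwise $\lambda_N(X)=\lambda_N(Y)=t$. The linking theorem gives a minor $N'$ of $N$ on $X\cup Y$ with $\lambda_{N'}(X)=\lambda_{N'}(Y)=t$. Neither $r$ nor $r^*$ can increase in a minor, so by (3) the values $r(X)$ and $r^*(Y)$ are unchanged. A contraction that preserves the rank of a set preserves the restriction to that set. Hence $N'|X=N|X$ and $(N')^*|Y=N^*|Y$, again contradicting Lemma 1. ♦

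### From Displayed Minors to Restrictions

Lemma 3 concerns restrictions, whereas a tableau displays minors. Ramsey's theorem closes this gap when the ranks differ by a bounded amount.

**Lemma 4.** *For all $s$ and $\tau$ there is a number $R(s,\tau)$ with the following property. Let $N$ be $F$-representable, let $(N/C)|X\cong M(K_h)$ with $h\ge R(s,\tau)$, and suppose that $r_N(X)\le h-1+\tau$. Then some $X'\subseteq X$ satisfies $N|X'=(N/C)|X'\cong M(K_{s,s})$.*

**Proof.** The kernel of the contraction map on the span of $X$ has dimension at most $\tau$. After scaling, we can therefore write the vector of the arc $ab$, $a<b$, as $(e_a-e_b,g_{ab})$. Here $e_1,\dots,e_h$ are unit vectors and $g_{ab}\in F^\tau$. For large $h$, Ramsey's theorem gives $2s$ nodes on which $g_{ab}$ has a constant value $g$.

Let $X'$ consist of the arcs from the first $s$ of these nodes to the last $s$. Their vectors are $(e_a,g)-(e_b,0)$, and the $2s$ vectors $(e_a,g)$ and $(e_b,0)$ are independent. So $X'$ represents the same copy of $K_{s,s}$ before and after the contraction. ♦

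We now fix $h=\max\{R(t,\theta),\,2\theta^2+2\}$.

**Lemma 5.** *Let $M\in\mathcal M$ have a base $B$ with tableau $A$. Let $X,Y$ be disjoint sets with $M_B[X]\cong M(K_h)$, $M_B[Y]\cong M^*(K_h)$ and $A[B\cap Y,\bar B\cap X]=0$. Then $\kappa_M(X,Y)<\theta$.*

**Proof.** Suppose otherwise, and take $N=M_B[S]$ from Lemma 2 with $\tau=\theta$. We have

$$r_N(X)=h-1+\operatorname{rank}A[(B\cap S)\setminus X,\ \bar B\cap X],$$

$$r^*_N(Y)=h-1+\operatorname{rank}A[B\cap Y,\ (\bar B\cap S)\setminus Y].$$

If $S=X\cup Y$, both submatrices are zero. Otherwise both have rank at most $\theta$, by (3) and Lemma 2. Applying Lemma 4 to $N$ and to $N^*$ gives $X'\subseteq X$ and $Y'\subseteq Y$ with $N|X'\cong N^*|Y'\cong M(K_{t,t})$.

By Lemma 3, some set $P$ contains $X'$, avoids $Y'$, and has $l=\lambda_N(P)<t$. The sets $X$ and $Y$ are well linked in $N$, and $|X'|=|Y'|=t^2>l^2$. Hence $|X\setminus P|\le l^2$ and $|Y\cap P|\le l^2$. Moving these elements to the other side shows that $\kappa_N(X,Y)\le l+2l^2<\theta$, a contradiction. ♦

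### Separating the Two Failures of Thinness

A submatrix with many distinct columns yields a complete graph minor, and one with many distinct rows yields the dual of such a minor. Displaying either may take arbitrarily many pivots, and these could destroy the other. We avoid this by pivoting first in the submatrix whose short side is shorter.

Put $h_1=R(h,1)$, and fix an integer $\gamma\ge D(h_1)$ with $(\gamma/q-1)q^{-h_1^2}>2D(h)$.

**Lemma 6.** *Let $A$ be a tableau of $M\in\mathcal M$. Suppose that $A[R_1,C_1]$ has more than $\gamma|R_1|$ distinct columns and $A[R_2,C_2]$ has more than $\gamma|C_2|$ distinct rows, where $R_1$ and $C_2$ are nonempty. Then there are well linked sets $X\subseteq C_1$ and $Y\subseteq R_2$, each of size at least $2\theta^2+2$, with $\kappa(X,Y)<\theta$.*

**Proof.** Put $d=|C_2|$. By duality we may assume that $|R_1|\le d$. Discard from $R_2$ the zero rows of $A[R_2,C_2]$, all but one row from each class of proportional rows, and the members of $R_1$. At least $(\gamma/q-1)d$ rows remain. With $D_0=\bar B\setminus C_2$, the matroid $(M^*/D_0)|R_2$ is now simple.

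*Step 1: displaying a complete graph.* The columns of $A[R_1,C_1]$ represent $(M/(B\setminus R_1))|C_1$. By Property 2(a), there are an independent set $C\supseteq B\setminus R_1$ and a set $X_1\subseteq C_1$ with $(M/C)|X_1\cong M(K_{h_1})$. Note that $R_2\subseteq C$.

Take a tableau for a base that contains $C$ and a spanning tree of $X_1$. It has fewer than $h_1^2$ columns in $X_1$. So there is a set $R\subseteq R_2$ of more than $2D(h)d$ rows that agree on these columns. In $N=M/(C\setminus R)$, the set $X_1$ then has rank at most $h_1$.

Apply Lemma 4 to $N$, with contracted set $R$ and $\tau=1$. We obtain $X_2\subseteq X_1$ with

$$N|X_2=(M/C)|X_2\cong M(K_{h,h}).$$

Contract a perfect matching $C'$ of this graph, and keep one arc from each parallel pair. This leaves a copy $X$ of $K_h$. Let $T$ be a spanning tree of it. The set $C\cup C'\cup T$ is independent in $M$, and we extend it to a base $B'$.

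Then $M_{B'}[X]\cong M(K_h)$ and $B\setminus B'\subseteq R_1$. Moreover, $C'\cup T$ spans $X$ already in $N$. Hence *the fundamental circuits of the elements of $X\setminus T$ with respect to $B'$ avoid $R$.*

*Step 2: displaying a dual complete graph.* Let $A'$ be a tableau for $B'$. Put $C_2'=(C_2\setminus B')\cup(B\setminus B')$, so that $|C_2'|\le2d$. The columns of $A'$ outside $C_2'$ form the set $D_0\setminus B'$. Thus the rows of $A'[R,C_2']$ represent $(M^*/(D_0\setminus B'))|R$. This matroid is simple, because $R$ is simple even after all of $D_0$ is contracted.

The columns in $X$ vanish on $R$. So $A'[R,C_2'\setminus X]$ still has more than $2D(h)d$ distinct rows. By Property 2(a), the matroid

$$N'=M_{B'}[R\cup(C_2'\setminus X)]$$

has an $M^*(K_h)$-minor on a set $Y\subseteq R$. Choose a base of $N'$ that displays this minor, and let $B''$ be its union with $B'\setminus R$. Then $B''$ is a base of $M$ with $B''\cap X=T$, and $M_{B''}[Y]\cong M^*(K_h)$.

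The fundamental circuits of the elements of $X\setminus T$ use only base elements from $B'\setminus R$, so they are the same for $B''$ as for $B'$. Hence $M_{B''}[X]\cong M(K_h)$, and the columns in $X$ vanish on the rows in $Y$. Lemma 5 gives $\kappa(X,Y)<\theta$. Both sets are well linked by Property 3, and both have at least $h$ elements. ♦

### Choosing the Partition

Let $m\ge2$. We call a partition of $E$ *admissible* if each part $L$ satisfies $|L|\le m/2$ and $\lambda(L)\le\theta$. Its *value* is $\sum_L\lambda(L)$. We call a set *scattered* if it has at most one element in each part. We want a partition for which all large, scattered, well linked sets lie on the same side of every small separation. In the language of Robertson and Seymour [1991], they should define the same tangle.

For disjoint sets $U,V$ with $|U|\le\theta^2+\theta+1$ and $|V|\le\theta$, let $S(U,V)$ be the smallest minimizer in the definition of $\kappa(U,V)$. It can be found by submodular function minimization. To *extract* a set $S$ is to replace every part $L$ by $L\setminus S$, add $S$ as a part, and drop empty parts.

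```
procedure partition(M);
begin
    start with the partition of E into singletons;
    while extracting some S(U,V) gives an admissible partition
          of smaller value do extract it;
end;
```

**Figure 1. Computing the partition.**

The initial partition is admissible and has value at most $m$. The procedure therefore stops after at most $m$ extractions, and it runs in polynomial time.

**Lemma 7.** *For the final partition, any two disjoint, scattered, well linked sets $X,Y$, each of size at least $2\theta^2+2$, satisfy $\kappa(X,Y)>\theta$.*

**Proof.** Suppose otherwise. One side of the separation has at most $m/2$ elements, say the side containing $X$. Choose an inclusion-minimal set $S$ with

$$|S|\le m/2,\qquad\lambda(S)\le\theta,\qquad|X\cap S|>\theta^2.\tag{6}$$

Since $X$ is well linked, $|X\setminus S|\le\theta^2$, and so $|X\cap S|\ge\theta^2+2$.

Let $L$ be a part that meets $S$. Since $X$ is scattered, $S\setminus L$ still has more than $\theta^2$ elements of $X$. Minimality forces $\lambda(S\setminus L)>\theta\ge\lambda(S)$, and (4) then gives $\lambda(L\setminus S)<\lambda(L)$. More than $\theta$ parts meet $S$. Hence extracting $S$ gives an admissible partition of smaller value.

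It remains to show that the procedure examines $S$. Choose a largest nonsingular submatrix in each of the two matrices in (3). Let $V$ consist of their row and column indices outside $S$. Let $U$ consist of their indices in $S$, together with $\theta^2+1$ elements of $X\cap S$. By (3), every set that contains $U$ and avoids $V$ has connectivity at least $\lambda(S)$. So $S$ is a minimizer, and $S(U,V)$ is a subset of $S$ satisfying (6). By minimality $S=S(U,V)$, which contradicts termination. ♦

Lemmas 6 and 7 together yield the decomposition.

**Theorem 2.** *For every proper class there are constants $\theta$ and $\gamma$ with the following property. The ground set of each member with $m\ge2$ elements has a partition into sets $L$ with $|L|\le m/2$ and $\lambda(L)\le\theta$ such that every tableau $A$ satisfies at least one of these statements:*

*(i) $A[R,\bar B]$ is $\gamma$-thin for every scattered set $R$ of rows;*

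*(ii) $A[B,C]^T$ is $\gamma$-thin for every scattered set $C$ of columns.*

*For a fixed class, the partition can be computed from a tableau in polynomial time.*

**Proof.** If both statements fail, Lemma 6 applies with $C_1$ and $R_2$ scattered. The sets it provides contradict Lemma 7. ♦

### Building the Network

Fix a nonzero $\alpha\in F$, and let $Z^\alpha$ be the 0-1 matrix marking the entries of $A$ equal to $\alpha$. We build an exact network for $Z^\alpha$ recursively. If $m\le1$, there is nothing to do. Otherwise we take the partition of Theorem 2, and let $\ell\ge2$ be its number of parts.

The entries whose row and column lie in the same part $L$ form a tableau of $M_B[L]\in\mathcal M$. We handle them by recursion.

For the other entries we use $\lambda(L)\le\theta$. By (3), the rows in $L$ show at most $q^\theta$ patterns on the columns outside $L$, and the columns in $L$ show at most $q^\theta$ patterns on the rows outside $L$. Within each part, number the row patterns and the column patterns, and choose one representative of each. Create a node for each pattern. Add an arc from each row to its pattern node, and an arc to each column from its pattern node.

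For $1\le a,b\le q^\theta$, consider the representatives of row pattern $a$ and of column pattern $b$, over all parts that have them. Both sets are scattered. Let $Z_{ab}$ be the corresponding submatrix of $Z^\alpha$, with an entry set to zero whenever its row and column lie in the same part.

In case (i), any $d$ columns of $Z_{ab}$ show at most $\gamma d+d$ distinct rows, since the zeroing affects at most $d$ rows. In case (ii) the same holds for the transpose. Theorem 1 therefore gives an exact network for $Z_{ab}$ with $O(\ell\log\ell)$ arcs. We place it between the corresponding pattern nodes.

Consider a row $i$ and a column $j$. They lie in different parts at exactly one call of the recursion. That call supplies one path from $i$ to $j$ if $A_{ij}=\alpha$, and none otherwise. No other call supplies such a path. The networks of different calls share only rows and columns of $A$, and no path passes through these nodes. Hence the whole network is exact.

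### Worst-Case Size

Each part has at most half the elements, so the recursion has depth $O(\log m)$. The arcs joining rows and columns to pattern nodes thus number $O(m\log m)$. The recursion tree has $m$ leaves, and each internal node has at least two children. So the values of $\ell$ add up to at most $2m$, and the remaining arcs number $O(\sum\ell\log\ell)=O(m\log m)$.

To replace $\log m$ by $\log n$, first merge identical columns. By the quadratic growth bound, $O(n^2)$ elements remain. Build the network for these, treat its columns as additional nodes, and join each of them to the original columns that it stands for. Finally, take the union over the $q-1$ values of $\alpha$. This is an exact network for the path graph with $O(m\log n)$ arcs.

For a class that is not proper, we use the counting argument of Lupanov [1956]. Every $n\times(m-n)$ 0-1 matrix is a tableau over $GF(p)$. For $m\ge2n$, the class therefore has at least $2^{nm/2}$ path graphs on a fixed base. Networks with at most $a$ arcs, $1\le a\le nm$, describe only $2^{O(a\log m)}$ graphs. We have proved our main result.

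**Theorem 3.** *Let $\mathcal M$ be a fixed minor-closed class of matroids representable over a finite field $F$.*

*(a) If $\mathcal M$ is proper, then every path graph of a member of rank $n$ on $m$ elements has an exact network with $O(m\log n)$ arcs. The same holds for each matrix $Z^\alpha$ obtained from a tableau. These networks can be built from the tableau in polynomial time.*

*(b) If $\mathcal M$ is not proper, then for all $m\ge2n$ some member of rank $n$ on $m$ elements has a path graph whose networks all have $\Omega(nm/\log m)$ arcs.*

### Consequences

Theorem 3 and Section 2 give the application.

**Corollary 1.** *In a fixed proper class, the inverse matroid problem has a linear formulation with $O(m\log n)$ nonzero coefficients whose dual is a minimum cost flow problem. After polynomial preprocessing of the tableau of $B$, each instance with polynomially bounded integer costs and weights can be solved in $m^{1+o(1)}$ time.*

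The networks also serve as short descriptions of the matroids.

**Corollary 2.** *A minor-closed class of $F$-representable matroids has at most $2^{O(m\log^2m)}$ members on a given $m$-element set if it is proper, and at least $2^{\lfloor m^2/4\rfloor}$ otherwise.*

**Proof.** A member of a proper class is determined by a base and the $q-1$ networks for the matrices $Z^\alpha$. Each arc takes $O(\log m)$ bits. For the other classes, count the 0-1 tableaux on a fixed base of size $\lfloor m/2\rfloor$. ♦

Finally, the theorem applies to linear programs with bounded subdeterminants.

**Corollary 3.** *Fix $\Delta$. Let $H$ be an $n\times m$ integer matrix of rank $n$ whose $n\times n$ subdeterminants are at most $\Delta$ in absolute value. For any base $B$, let $A=H_B^{-1}H_{\bar B}$. After polynomial preprocessing, products of $A$ or $A^T$ with a vector take $O(m\log n)$ arithmetic operations. The conditions $d_{\bar B}\ge A^Td_B$ have a linear formulation with $O(m\log n)$ nonzero coefficients.*

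**Proof.** Choose a prime $p>2\Delta$. Then $H$ represents the same matroid over the rationals and over $GF(p)$. The matroids representable over both fields form a minor-closed class. It is proper, since the projective plane over $GF(p)$ is not representable over the rationals.

By Cramer's rule, the entries of $A$ have the form $z/\det H_B$ with $z$ an integer and $|z|\le\Delta$. Distinct values therefore stay distinct modulo $p$. Theorem 3 gives an exact network for the positions of each nonzero value.

Place the coordinates of a vector at the rows, and give every other node the sum of the values at its predecessors. By exactness, this computes the product with $(Z^\alpha)^T$. A linear combination of these products gives the product with $A^T$, and reversing the arcs gives the product with $A$. Writing each addition as an equation gives the formulation. ♦
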